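# Two exact criteria for when local gossip makes reputation public

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of indirect reciprocity often assume that gossip turns private assessments into public reputation. We determine when it does for two classes of gossip. Opinions are binary, everyone assesses every interaction with independent error rate $\epsilon$, the number of informants is bounded, and the large-population limit is taken first. In the first class, assessments are repeatedly averaged by a symmetric bi-stochastic matrix with entries in a fixed finite set, and then rounded. Some fixed number of averaging steps makes reputation public under every norm if and only if the network has positive local expansion. In the second class, everyone on a lattice applies the same monotone rule, neutral between good and bad. This makes reputation public under every norm if and only if the convex hulls of its decisive coalitions have no common point. When the relevant criterion holds, disagreement is $O(\epsilon^2)$ at all times. Otherwise, under the norm Judging, the largest probability of disagreement reaches the order of the implementation-error rate, however small $\epsilon>0$ is. For lattices with locally shared errors, we also find which of the leading eight norms depend on the criterion to recover from error.

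## I. Introduction

To speak of *the* reputation of a person is to suppose that people who have never met hold the same view of her. The classical theory of indirect reciprocity makes this supposition [1], and it underlies the discovery of the leading eight norms [2]. When assessments are private, errors create disagreements, and the sterner norms lose cooperation [3–5]. The usual defense of the classical theory is that people talk. Models of well-mixed communication support it [6,7], and the stability of cooperation has been related to the correlation between opinions [8].

Mun, Le, and Baek [9] represented reputation formation by a bi-stochastic matrix that acts alternately with the norm. In their continuous model, averaging rescues none of the four unstable norms L2, L5, L6, and L8. They ended by asking about nonlinear aggregation, and about cults, in which one part of society admires a person whom the rest condemn. Behind both questions lies a more basic one: which ways of talking, each confined to a few acquaintances, justify the assumption of public reputation?

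We answer this for binary opinions in two settings: rounded averaging on arbitrary reciprocal networks of bounded degree, and arbitrary monotone neutral rules on lattices. Both have the same alternative. Either gossip makes reputation public under every norm, or it leaves some bounded group able to hold an opinion against everyone else. In the second case Judging (L8) multiplies the dissent of such a group until it no longer depends on how rare the original errors were.

Several of our tools are known. The lattice condition is Toom's eroder criterion [10]. Its sufficiency here adapts the fault-tolerant construction of Gács and Reif [11], with the proof of Berman, Simon, and Gács [12]. The use of expansion comes from coding theory [13], and self-sustaining groups are the cohesive sets of Ref. [14]. The main new step is necessity. Toom's converse uses one-sided noise, whereas our errors are unbiased and can destroy a dissenting group much more often than they create one. The instability comes from the norm, through a branching effect similar to damage spreading in Boolean networks [15].

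Section II defines the model. Section III proves the two criteria and applies them to error recovery and invasion. Section IV discusses their scope.

## II. Model

### A. Reputation formation

We consider a sequence of populations of size $N\to\infty$. Individual $k$ has a set $U_k$ of informants, which may include $k$. Everyone has at most $R$ informants and informs at most $R$ individuals, with $R$ independent of $N$. Good and bad are written as $1$ and $0$. Gossip turns the assessments $a_{li}$ of a person $i$ into opinions
$$m_{ki}=f_k\big((a_{li})_{l\in U_k}\big).\tag{1}$$
Each $f_k$ is a monotone Boolean function and is *neutral*: $f_k(1-a)=1-f_k(a)$.

A coalition $S\subseteq U_k$ is *decisive* if $f_k(\mathbf 1_S)=1$. A unanimous decisive coalition fixes the opinion of $k$. Exactly one of $S$ and $U_k\setminus S$ is decisive, and any two decisive coalitions intersect. We study two classes.

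*Rounded averaging.* Let $W=(w_{kl})$ be symmetric and bi-stochastic, with entries in a fixed finite set. Its rows then have boundedly many nonzero entries. Apply $W^L$ to the assessments, with $L$ fixed, and round to $0$ or $1$. In a tie, one keeps one's own assessment. Writing $W(A,A^c)=\sum_{k\in A,\,l\notin A}w_{kl}$, we define the *local expansion*
$$\phi=\inf_{n\ge1}\ \liminf_{N\to\infty}\ \min_{1\le|A|\le n}\frac{W(A,A^c)}{|A|}.$$

*Lattice gossip.* The population is $(\mathbb Z/M\mathbb Z)^d$, and $U_k=k+U$ for a fixed finite $U\subset\mathbb Z^d$. Everyone uses the same $f$. A *center* of $f$ is a point of $\mathbb R^d$ that lies in the convex hull of every decisive coalition $S\subseteq U$.

### B. Normative dynamics

Initially all opinions are good. In each round, a uniformly random permutation assigns to every donor $i$ a recipient $j$. The donor intends to help if $\beta(m_{ii},m_{ij})=1$. Intended help fails with probability $\mu$, independently of everything else. Help gives a benefit $b$ at a cost $c$.

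Let $y_i\in\{0,1\}$ be the realized action. Everyone forms the assessment
$$a_{ki}^{t+1}=\alpha(m_{ki}^t,y_i,m_{kj}^t).\tag{2}$$
Independently with probability $\epsilon$, each assessment is *faulty* and is replaced by a fair coin toss. Equation (1) then gives $m^{t+1}_{ki}$. A norm is a pair $(\alpha,\beta)$ of Boolean functions. The leading eight are as follows.

| Norm | $\alpha(x,1,z)$ | $\alpha(x,0,z)$ | $\beta(x,z)$ |
|---|---|---|---|
| L1 | $1$ | $x(1-z)$ | $1-x+xz$ |
| L2 | $1-x+xz$ | $x(1-z)$ | $1-x+xz$ |
| L3 | $1$ | $1-z$ | $z$ |
| L4 | $x+z-xz$ | $1-z$ | $z$ |
| L5 | $1-x+xz$ | $1-z$ | $z$ |
| L6 (Stern Judging) | $z$ | $1-z$ | $z$ |
| L7 | $x+z-xz$ | $x(1-z)$ | $z$ |
| L8 (Judging) | $z$ | $x(1-z)$ | $z$ |

The classical public reputation is the verdict of an error-free observer of the same actions: $r_i^0=1$ and $r_i^{t+1}=\alpha(r_i^t,y_i,r_j^t)$. We measure deviation and disagreement by
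$$\delta_t=\limsup_{N\to\infty}\max_{k,i}\Pr(m_{ki}^t\ne r_i^t),\qquad \Delta_t=\limsup_{N\to\infty}\max_{k,i}\Pr(m_{ki}^t\ne m_{li}^t),$$
where $l$ is a uniformly chosen observer.

We say that gossip **succeeds** if there is a constant $C$ such that $\delta_t\le C\epsilon^2$ for all $t,\epsilon,\mu$, every $\alpha$, and all behavioral rules, which may differ between individuals.

We say that gossip **fails** if there is $c_0>0$ with the following property. Under L8, whenever $0<\mu\le1/4$ and $0<\epsilon\le c_0\mu$,
$$\Delta_t\ge c_0\mu\quad\text{for some }t\le\frac{\log(1/\epsilon)}{c_0\mu}.\tag{3}$$
The two exclude each other because $\Delta_t\le2\delta_t$. Nothing in the definitions says that one of them must hold.

## III. Results

### A. Criteria for public reputation

**Theorem 1.** *If $\phi>0$, rounded averaging succeeds for every $L\ge9/\phi^2$. If $\phi=0$, it fails for every $L$.*

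**Theorem 2.** *Lattice gossip succeeds if $f$ has no center and fails if $f$ has one. In the latter case, (3) holds even for the probability that two random observers disagree about a random person.*

Theorem 1 requires no homogeneity. Expander networks have $\phi>0$. Networks whose balls grow at most polynomially, uniformly in $N$, have $\phi=0$.

In Theorem 2, every one-dimensional rule has a center, because pairwise intersecting intervals share a point. Every rule invariant under $u\mapsto-u$ has center $0$, since otherwise some decisive $S$ would be disjoint from $-S$. This includes the majority of oneself and one's four nearest neighbors. By contrast, Toom's majority of oneself and one's northern and eastern neighbors has no center, since the three sides of a triangle have no common point. Thus ignoring two of one's four neighbors turns failure into success.

#### 1. Histories

The *history* $H_i^t$ is a binary tree of depth $t$. Its root is $(i,t)$, and the children of the root are $(i,t-1)$ and $(j,t-1)$, where $j$ is the recipient of $i$ in round $t$. The construction continues recursively. Every internal vertex records its donor's action.

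To *replay* a history $H$, run Eqs. (1) and (2) along the tree with the actions frozen and with fresh independent errors. Let $p_k(H)$ be the probability that $k$ ends with a good opinion at the root, and let $p(H)$ be its average over $k$.

Fix a time horizon. Two individuals are *far* if no error can affect both of them in a replay within that horizon. Everyone is far from all but boundedly many others. Below, $o(1)$ refers to $N\to\infty$ at a fixed horizon.

**Lemma 1.** *The following hold up to $o(1)$ in total variation, uniformly in the individuals named.*

*(a) Given $H_i^t$, the opinions about $i$ of boundedly many observers far from $i$ have the law of the replay.*

*(b) Write $H_i^{t+1}=(H',H'',y)$, where $H'=H_i^t$ and $H''=H_j^t$. Then $H''$ is the history of a uniform individual and is independent of $H'$. Given both, $m_{ij}^t=1$ with probability $p_i(H'')$.*

*Proof.* The tree introduces boundedly many recipients, each nearly uniform. With probability $1-o(1)$ they are distinct and far from one another, from $i$, and from the given observers. Condition on such matchings.

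An observer's opinion at a vertex is a function of the actions in its subtree and of the errors near that observer in the subtree. By induction, the actions in a subtree depend only on its implementation failures and on its errors near its own donors. Disjoint subtrees therefore use disjoint random variables. The errors near the given observers, and those near $i$ in the recipient's subtree, are independent of the actions in the respective trees. ∎

In particular, if $k$ is far from $i$ and $l$ is uniform,
$$\Pr(m_{ki}^t\ne m_{li}^t)=\mathbb E\big[p_k(1-p)+p(1-p_k)\big](H_i^t)+o(1).\tag{4}$$

#### 2. Factions

A *faction* of size at most $n$ is a sequence of nonempty sets $I_0,I_1,\dots$, with $|I_t|\le n$, such that every member of $I_{t+1}$ has a decisive coalition inside $I_t$. Unanimous assessments on $I_t$ become unanimous opinions on $I_{t+1}$, whatever outsiders say.

**Lemma 2.** *Factions of bounded size exist for infinitely many $N$ under (a) rounded averaging with $\phi=0$, and (b) lattice gossip with a center.*

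*Proof.* (a) Partial row sums of $W^L$ take finitely many values. Hence there is $\gamma>0$ such that any such sum below $1/2$ is at most $1/2-\gamma$. A walk that leaves $A$ in $L$ steps crosses from $A$ to $A^c$ at some step, so bi-stochasticity gives $W^L(A,A^c)\le L\,W(A,A^c)$. As $\phi=0$, infinitely many $N$ admit a set $A$ of bounded size with $W^L(A,A^c)<2\gamma|A|$.

Remove, one at a time, any member who gives weight less than $1/2$ under $W^L$ to the current set. By symmetry, each removal lowers the weight leaving the set by at least $2\gamma$. The process therefore stops at a nonempty set $I$. By the tie rule, $I_t=I$ is a faction.

(b) We use a construction that goes back to Toom [10]. Let $v$ be a center, take any $D\ge1$, and put
$$Z=[0,D]^d+\sum_{u\in U}[0,1]\,(u-v).$$
Let $z\in Z$ and let $S$ be decisive. Write $\sum_{u\in S}\lambda_u(u-v)=0$ with convex weights $\lambda_u$. In a representation of $z$, subtract a multiple of $(\lambda_u)$ from the coefficients until one with $\lambda_u>0$ vanishes. For this $u\in S$ we have $z+u-v\in Z$.

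Thus $\{u:z+u-v\in Z\}$ meets every decisive coalition, so it is itself decisive. It follows that $I_t=(Z-tv)\cap\mathbb Z^d$ is a faction. ∎

#### 3. Amplification of dissent

**Proposition 1.** *Any gossip of the form (1) that has a faction of size at most $n$ for infinitely many $N$ fails. The constant $c_0$ depends only on $n$ and $R$.*

*Proof.* Put $\zeta=c_0\mu$, so that $\epsilon\le\zeta$. Suppose that $\Delta_t<\zeta$ throughout the horizon in (3). For large $N$, the expectation in (4) is then at most $\zeta$ for all far pairs. Constants in $O(\zeta)$ depend only on $n$ and $R$, and $c_0$ will be small. When no person is specified, expectations refer to the history of a uniform individual.

*Step 1: the fraction of bad opinions.* Let $\hat p=\mathbf 1\{p\ge1/2\}$ be the majority verdict. Since $|p_k-\hat p|\le2[p_k(1-p)+p(1-p_k)]$,
$$\mathbb E|p_k-\hat p|(H_i^t)=O(\zeta)\tag{5}$$
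for far pairs, and also when $k$ or $i$ is uniform.

In a replay of $(H',H'',y)$, the expected fraction of assessments that differ from $\alpha(\hat p',y,\hat p'')$ is at most $|p'-\hat p'|+|p''-\hat p''|+\epsilon$. Gossip multiplies this by at most $R$. By Lemma 1(b) and (5), outside an event of probability $O(\zeta)$ we may treat the donor as helping with probability $(1-\mu)\hat p''$.

Let $q_t(i)=1-\mathbb Ep(H_i^t)$, with mean $q_t$. The L8 row of the table gives
$$q_{t+1}(i)=\mu(1-q_t)+q_t(i)\,q_t+O(\zeta).$$
Equivalently, $q_{t+1}(i)-\mu=q_t\,[q_t(i)-\mu]+O(\zeta)$. Starting from $q_0=0$, induction gives $q_t\le1/2$ and $q_t(i)=\mu+O(\zeta)$, uniformly in $t\ge1$.

*Step 2: inheritance of dissent.* For a history of depth $t$, let $G$ and $B$ be the replay probabilities that the opinions on $I_t$ are all good and all bad. Put $w_i=(1-\mu)p_i$. Union bounds give
$$G\ge\hat p-\sum_{k\in I_t}|p_k-\hat p|,\qquad (1-w_i)B^2\ge1-\hat p-|p_i-\hat p|-2\sum_{k\in I_t}|p_k-\hat p|.$$
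Hence, for $t\ge1$ and all but boundedly many $i$,
$$\mathbb EG(H_i^t)\ge1-\mu-O(\zeta),\qquad \mathbb E[(1-w_i)B^2]\ge\mu-O(\zeta).\tag{6}$$
We follow the quantities
$$s_t=\mathbb E[GB],\qquad \tilde s_t=(1-\mu)\,\mathbb E[p\,GB].$$
Here $s_t$ is the probability that the faction is unanimously favorable in one replay and unanimously unfavorable in an independent replay of the same history.

Under L8, the assessment is $z$ after help and $x(1-z)$ after refusal. Consider a round with no fault on $I_t$. If $y=1$, the new probabilities are at least $G''$ and $B''$. If $y=0$, they are at least $G'B''$ and $G''+B'B''$. With $\kappa=(1-\epsilon)^{2n}$, we obtain
$$GB\ge\kappa\begin{cases}G''B''&(y=1),\\ G'\cdot G''B''+G'B'\cdot(B'')^2&(y=0).\end{cases}\tag{7}$$
The last term is the source of branching: a justified refusal preserves dissent about the donor as well as passing on dissent about the recipient.

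Given the donor $i$, the two histories are independent, and $y=1$ has probability $w_i(H'')$. Averaging (7) and using (6),
$$s_{t+1}\ge\kappa\big\{\tilde s_t+[1-\mu-O(\zeta)](s_t-\tilde s_t)+[\mu-O(\zeta)]s_t\big\}-o(1).$$
The loss $\mu s_t$ cancels against the branching term, leaving
$$s_{t+1}\ge[1-O(\zeta)]\,(s_t+\mu\tilde s_t)-o(1).\tag{8}$$

*Step 3: a lower bound on the gain.* Let $\eta=1/(8R)$. Directly, $\tilde s_t\ge\frac34\eta\,\mathbb E[GB;\,p\ge\eta]$.

Now consider a recipient with $p''<\eta$. A uniform donor refuses her with probability at least $1/2$. If also $1-p'<\eta$, the new history has $1-p\le R(2\eta+\epsilon)\le1/2$. For $k\in I_t$ we have $G\le p_k$, so for $i$ far from $I_t$,
$$\mathbb E[G;\,1-p\ge\eta](H_i^t)\le\eta^{-1}\mathbb E[p_k(1-p)](H_i^t)\le\zeta/\eta.$$
With (6), this gives $\mathbb E[G';\,1-p'<\eta\mid i]\ge1/2$. The first term for $y=0$ in (7), with $\kappa\ge1/2$, now yields
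$$\tilde s_{t+1}\ge\tfrac3{64}\,\mathbb E[GB;\,p<\eta]-o(1),$$
where the expectation is at time $t$. Therefore $\tilde s_t+\tilde s_{t+1}\ge s_t/(32R)-o(1)$.

Applying (8) twice, with $c_0$ small, gives
$$s_{t+2}\ge\Big(1+\frac{\mu}{64R}\Big)s_t-o(1).$$
All members of $I_0$ can err alike in the first round, so $s_1\ge(\epsilon/2)^{2n}$. For large $N$, $s_t$ then exceeds $1$ after $O(\mu^{-1}\log(1/\epsilon))$ rounds. This time lies within the horizon when $c_0$ is small, a contradiction. ∎

Lemma 2 and Proposition 1 prove the failure statements of both theorems. On a lattice, $p_k=p$, and the law of $p(H_i^t)$ does not depend on $i$. The expectation in (4) is then, up to $o(1)$, the disagreement of two random observers about a random person. The proof used only this expectation, which gives the last assertion of Theorem 2.

Repeating a lattice rule with a center $L$ times per round does not help, because $I_0,I_L,I_{2L},\dots$ is a faction of the repeated rule.

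#### 4. Suppression of dissent

Fix $k,i,t$. Condition on the matchings, and assume that the vertices of $H_i^t$ are distinct, which has probability $1-o(1)$.

A *node* $(x,v)$ is the assessment by observer $x$ at an internal vertex $v$ of the history. Its *level* is the round of $v$. It is *wrong* if it differs from the public reputation at $v$. If a node is wrong but not faulty, then by (2) its observer holds a wrong opinion at a child $v'$ of $v$. Fix one such child. The wrong informants of $x$ at $v'$ form a decisive coalition, and so they meet every decisive coalition.

Suppose that $m_{ki}^t\ne r_i^t$. Regard this opinion as an extra wrong, nonfaulty node at level $t+1$, called the *top*. An *arrow* joins a node to one of its informants at a child vertex. A *fork* joins two nodes at the same vertex whose observers inform a common individual. Arrows and forks form a graph of bounded degree that does not depend on the errors.

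We will prove the following statement in both classes.

$(*)$ *For some $\nu\ge2$, a connected subgraph with at most $C_1\nu$ edges contains the top and $\nu$ distinct faulty nodes. The constant $C_1$ depends only on the gossip.*

Such a subgraph is traversed by a walk of length at most $2C_1\nu$ from the top. There are thus at most $Q^\nu$ possibilities for the $\nu$ nodes, with $Q$ independent of $t$. For $\epsilon\le1/(2Q)$,
$$\delta_t\le\sum_{\nu\ge2}(Q\epsilon)^\nu\le2Q^2\epsilon^2.\tag{9}$$
For larger $\epsilon$, trivially $\delta_t\le4Q^2\epsilon^2$. No property of the actions is used, so $(*)$ implies success.

*Rounded averaging with $\phi>0$.* We recall Cheeger's argument [16]. Let $g\ge0$ have support of bounded size, and let $N$ be large. Integrating over the level sets of $g^2$ and applying the Cauchy–Schwarz inequality,
$$\frac\phi2\|g\|^2\le\frac12\sum_{k,l}w_{kl}\,|g_k^2-g_l^2|\le\big(\|g\|^4-\langle g,Wg\rangle^2\big)^{1/2}.$$
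So the restriction of $W$ to a set of bounded size has norm at most $(1-\phi^2/4)^{1/2}$. Let $F(A)$ be the set of individuals with a decisive coalition inside $A$. Restricting $W$ to the $L$-neighborhood of $A$, we find for $|A|$ bounded and $L\ge9/\phi^2$ that
$$|F(A)|\le4\|W^L\mathbf 1_A\|^2\le4(1-\phi^2/4)^L|A|\le|A|/2.\tag{10}$$

Starting from the top, collect the wrong informants of every nonfaulty node reached, at its chosen child. Let $A_v$ be the set of observers collected at $v$, of whom $\nu_v$ are faulty. These sets are bounded for fixed $t$. By (10),
$$|A_v|\le\nu_v+\tfrac12\big(|A_{v'}|+|A_{v''}|\big),$$
where $v',v''$ are the children of $v$. Summing over the tree gives $\sum_v|A_v|\le2\nu$, with $\nu=\sum_v\nu_v$. A lowest nonempty $A_v$ consists of faults and has $F(A_v)\ne\emptyset$, so $\nu\ge2$ by (10). A spanning tree of the top and the collected nodes proves $(*)$, and with it Theorem 1. ∎

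*Lattice gossip without a center.* We follow Refs. [10,12]. For fixed $t$ and large $N$ we may work in $\mathbb Z^d$. Let $S_1,\dots,S_J$ be the decisive coalitions. The compact convex set $\prod_j\operatorname{conv}S_j$ misses the diagonal of $(\mathbb R^d)^J$. Separation gives linear forms $\lambda_j$ with
$$\sum_j\lambda_j=0,\qquad \sum_j\min_{S_j}\lambda_j=J.$$
For a node with observer $x$ and level $\tau$, put
$$\Lambda_j=\lambda_j(x)-\big(1-\min_{S_j}\lambda_j\big)\tau.$$
Then $\sum_j\Lambda_j=0$ at every node.

For every wrong nonfaulty node and each $j$, choose a wrong informant in $x+S_j$ at the chosen child, and call it the $j$th *cause*. Passing to this cause raises $\Lambda_j$ by at least $1$. There is also a constant $C_2$ such that $\sum_j\Lambda_j(P_j)\ge-C_2$ whenever all the $P_j$ are ends of one fork.

Let $\Gamma$ consist of the nodes reached from the top through causes, together with the arrows to their causes. A *cluster* of level $\tau$ is a connected component of the part of $\Gamma$ at levels at most $\tau$.

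*Claim.* Let $P_1,\dots,P_J$, called poles, be level-$\tau$ nodes of one cluster of level $\tau$. Then some connected graph of arrows and forks on the nodes of that cluster contains the poles and $\nu\ge1$ distinct faults, and has at most
$$(C_2+1)(\nu-1)-\sum_j\Lambda_j(P_j)$$
edges. We call the last sum the *span* of the poles.

We use induction on $\tau$. A cluster with a faulty node at level $\tau$ is that single node, and the claim holds. This covers $\tau=1$, because the initial opinions are correct.

Otherwise, let $P_j'$ be the $j$th cause of $P_j$. The clusters of level $\tau-1$ inside the given cluster are connected to one another by forks, since a path through a level-$\tau$ node enters and leaves by two of its causes. Take a minimal tree of these clusters and forks that contains all the $P'_j$. Say it has $h$ clusters and $h-1$ forks.

In each of these clusters, let the $j$th pole be $P'_j$ if that node lies there. Otherwise, let it be the cluster's end of the fork leading toward $P'_j$. By minimality, each side of every fork contains some $P'_j$, so both ends of every fork are poles. For each $j$, every fork supplies exactly one $j$th pole. The $h$ spans therefore sum to at least
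$$\sum_j\Lambda_j(P'_j)-C_2(h-1)\ \ge\ \sum_j\Lambda_j(P_j)+J-C_2(h-1).$$

Join the $h$ graphs given by induction with the $h-1$ forks and the arrows $P_jP'_j$. The result is connected. Its $\nu$ inherited faults are distinct, because the clusters are disjoint. The number of edges is at most
$$J+(h-1)+(C_2+1)(\nu-h)-\sum_j\Lambda_j(P_j)-J+C_2(h-1),$$
which is the claimed bound.

Finally, take every pole to be the top. The span is zero, and the graph has at least one edge because the top is not faulty. Hence $\nu\ge2$. This proves $(*)$ and Theorem 2. ∎

### B. Error recovery

We now compare the leading eight on lattices, allowing neighbors to be misled together. For every donor and round, each site $x$ independently starts a *rumor* with probability $\epsilon$. All assessments in $x+[0,K)^d$ are then replaced by one common coin toss. Overlaps are resolved by a fixed order of the offsets. The model of Sec. II is the case $K=1$. Lemma 1 holds with the same proof.

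Let $q_t$ be the expected fraction of bad opinions as $N\to\infty$, and let $q_\infty=\limsup_tq_t$. Constants may depend on $f$ and $K$.

**Theorem 3.** *For lattice gossip with rumors:*

*(a) Under L1, L3, L4, and L7, $q_\infty=O(\epsilon+\mu)$ for every rule $f$.*

*(b) If $f$ has no center, the same bound holds under all eight norms.*

*(c) If $f$ has a center and $K$ is large enough, then under L2, L5, L6, and L8, $q_\infty\ge c_0\sqrt\epsilon$ for small $\epsilon$, even when $\mu=0$.*

*(d) Let $f$ have a center, and fix $\eta>0$ and a distance. Take $K$ large and then $\epsilon>0$ small. Under L6, at all sufficiently late times and as $N\to\infty$, a given person is thought good by a fraction within $\eta$ of $1/2$. Yet two observers within the fixed distance agree about a random person with probability at least $1-2\eta$.*

*Proof.* (a) Write $q=1-p$ and $e=K^d\epsilon$. These four norms satisfy $\alpha(1,1,z)=\alpha(x,1,1)=\alpha(1,0,0)=1$. Hence
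$$q\le R(e+q'q'')\quad(y=1),\qquad q\le R(e+q'+1-q'')\quad(y=0).$$
Given the two histories, $y=0$ has probability at most $\mu+q''$.

Put $V=\min(1,2q)$ and $\xi=1/(4R)$, and let $V_0$ be the value of $V$ when $y=0$. If $q''\le1-\xi$, then $q''V_0\le q''\le(1-\xi)V''$. Otherwise $V''=1$ and $V_0\le\frac12+2Re+2RV'V''$. Thus $v_t=\mathbb EV$ satisfies
$$v_{t+1}\le(1-\xi)v_t+4Rv_t^2+4Re+\mu,\qquad v_0=0.$$
By induction, $q_t\le v_t\le2(4Re+\mu)/\xi$, provided this bound is at most $\xi/(8R)$. For larger errors the assertion is trivial.

(b) A given set of $\nu$ faults requires at least $\lceil\nu/K^d\rceil$ rumors, and has probability at most $K^{d\nu}\epsilon^{\lceil\nu/K^d\rceil}$. Substituting this in (9) gives $\delta:=\sup_t\delta_t=O(\epsilon)$. We may assume that $\mu\le1/4$ and that $\delta$ is small.

Let $\rho_t(i)=\Pr(r_i^t=0)$, with mean $\rho_t$. A donor intends the action $\beta(r_i,r_j)$ except with probability $2\delta+o(1)$. Public reputation is a function of the history, so Lemma 1(b) and the table give
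$$\rho_{t+1}(i)=\mu(1-\rho_t)+\chi\,\rho_t(i)\rho_t+O(\delta)+o(1).\tag{11}$$
Here $\chi=\mu$ for L1 and L2, $\chi=0$ for L3–L6, and $\chi=1$ for L7 and L8.

The solution $\rho_t^*$ without error terms stays in $[0,\mu]$. While all $\rho_t(i)\le1/3$, one step multiplies $\max_i|\rho_t(i)-\rho_t^*|$ by at most $2/3$ before adding the error. Hence, as $N\to\infty$,
$$\rho_t(i)=\rho_t^*+O(\delta)\tag{12}$$
uniformly in $t$. It follows that $q_t\le\mu+O(\epsilon)$.

(c) Take the faction of Lemma 2(b). Each $I_t$ has at most $n$ sites and fits in a cube of fixed side $\ell$. Let $K>\ell$. Some rumor meets $I_t$ with probability at most $ne$. For small $\epsilon$, with probability at least $\epsilon/2$, exactly one rumor meets it and covers it.

These four norms satisfy $\alpha(1,1,z)=z$ and $\alpha(1,0,z)=1-z$. Therefore $X=\min(G,B)$ obeys
$$X\ge(1-ne)\,G'X''+\epsilon/4$$
for either action. Since $\mathbb EG\ge1-nq_t$ and $\mathbb EX\le q_t$,
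$$\mathbb EX_{t+1}\ge\mathbb EX_t-n(e+q_t)q_t+\epsilon/4.$$
As $X$ is bounded, $n(e+q_\infty)q_\infty\ge\epsilon/4$, which proves (c).

(d) Choose $D$ in Lemma 2(b) so that every $I_t$ contains a cube larger than the fixed distance. Under L6, the assessments are the opinions about the recipient, either all kept or all reversed. Unanimity of the faction therefore passes along the line of recipients until a rumor meets it.

Follow this line from the root of any history of depth $t$. With probability at least $1-(1-\epsilon)^t$, some rumor meets the faction. Given the latest round in which this happens, the probability that exactly one rumor meets it and covers it is at least
$$\Big(\frac{K-\ell}{K+\ell}\Big)^d\big[1-(K+\ell)^d\epsilon\big].$$
That rumor's fair coin then decides the unanimous opinion at the root. With the stated choices, $G,B>1/2-\eta$ for every history. The assertions follow from $G\le p\le1-B$, translation invariance, and Lemma 1(a). ∎

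The two groups of four are those found under linear averaging in Ref. [9] and under private assessment in Ref. [5]. Theorem 3 identifies the lattice rules that remove the distinction for rumors of every fixed size: they are exactly the rules without a center.

### C. Invasion analysis

**Corollary.** *Suppose that gossip succeeds, errors are independent, the residents use one of the leading eight, and $0<\mu\le1/4$. Let one mutant use any behavioral rule with the resident $\alpha$. As $N\to\infty$, expected payoffs per round differ from those under public reputation ($\epsilon=0$) by $O(\epsilon^2/\mu)$, uniformly in time.*

*Proof.* The derivation of (11) and (12) did not use the lattice, so (12) holds for the residents with $\delta=O(\epsilon^2)$. By Lemma 1(b), the law of the mutant's public reputation follows the two-state recursion of the public model, up to $O(\delta)$ per round.

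From either state, the mutant becomes bad with probability at least $\mu(1-\rho_t^*)\ge3\mu/4$, by not helping a good recipient. The recursion thus contracts by a factor of at most $1-3\mu/4$, and the accumulated error is $O(\delta/\mu)$. Up to $O(\delta)$, the probabilities of giving and receiving help are multilinear in these reputation probabilities. ∎

A behavioral mutant that does strictly worse in the long run under public reputation therefore also does so under successful gossip, once $\epsilon$ is small.

## IV. Discussion and Summary

We have given necessary and sufficient conditions for two classes of local gossip to make reputation public under every norm. In both, the only obstruction is a faction of bounded size. Reciprocal averaging avoids factions, given enough steps, exactly when the network expands. On a lattice, gossip can avoid them only in two or more dimensions, and only by giving up central symmetry.

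Factions also produce the cults envisaged in Ref. [9]. On a lattice whose rule has a center, Judging turns arbitrarily rare independent errors into disagreement of order $\mu$. With sufficiently wide rumors, Stern Judging divides society into nearly equal camps about each person, even though neighbors almost always agree. Agreement with one's acquaintances is then no evidence that a public reputation exists.

Several cases remain open. We have no complete criterion for networks that are both inhomogeneous and nonreciprocal, although Proposition 1 applies to them. For independent errors, the failure we prove is disagreement of order $\mu$ under Judging. We have not shown a full collapse of cooperation there, nor decided Stern Judging in the presence of factions. Partial observation, biased gossip, and mutants with different assessment rules also lie outside these theorems.
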